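# No Finite Certificates Are Complete for Robust Weak Reach-avoid Verification in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weak reach-avoid property asks that almost every initial state reach a target set without leaving a safe set. Lyapunov densities give sufficient conditions for it, and one would like a condition that covers at least all robustly true instances. We show that no finitely checkable condition does so in dimension $n\ge 79$. From a counter machine we compute a polynomial differential equation with rational coefficients, bounded safe, initial and target sets, and a margin $\delta>0$. The degrees depend on the machine. If the machine never halts, the weak property holds under every disturbance that has $C^1$ norm at most $\delta$ and bounded second derivatives. If it halts, the property fails for the undisturbed system. Hence every sound method with finite, mechanically checkable certificates misses an instance that holds with a known margin. For the strong reach-avoid property, a margin always yields such a certificate.

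## I. Introduction

A reach-avoid specification requires a system to arrive at a target while remaining safe. Its strong form concerns every initial state, and a single unstable equilibrium can violate it. Its weak form tolerates a null set of exceptions. Prajna and Rantzer [3] verified the weak form with Lyapunov densities [2], and Xue [1] gave two more expressive density conditions.

For safety, the search for better conditions ended in a converse theorem: a robustly safe system with a bounded safe set has a barrier certificate [4]. The same is true, for elementary reasons, of the strong reach-avoid property. In this paper we prove that no converse theorem with finite certificates holds for the weak property in high dimension, whatever form the certificates take.

The difficulty is that a disturbance of fixed size leaves only finitely many reliable bits in a bounded state, so no single trajectory can carry out a long computation robustly. We therefore let the disturbance falsify the computation, and make falsification expensive in measure. Two subsystems print the run of a machine, and a finite automaton compares their outputs. A disturbance may couple the subsystems. However, a discrete output cannot change along a connected family of trajectories without taking intermediate values, and we place those values in the target. As a result, a false report of halting sends far more initial states to the target than it keeps away from it.

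The contributions are as follows.

1. For polynomial systems of unrestricted degree on bounded domains of dimension $n\ge79$, we reduce non-halting to the weak reach-avoid property. All true instances of the reduction have a computed $C^1$ margin (Theorem 1).
2. We deduce that no sound certificate scheme is complete for instances with a margin (Corollary 1). This covers sum-of-squares hierarchies, rational densities and formal proofs.

### Related Work

The principle that robustness restores verifiability goes back to work including [5], [6], and is developed further in [7]. Recent completeness theorems cover robust bounded-time safety [8] and, under regularity assumptions, stochastic reach-avoid problems with a probability margin [9].

Polynomial differential equations simulate Turing machines [10], even on compact manifolds [11]. Their Lyapunov stability and global asymptotic stability are undecidable [12], [13]. The results in [11]–[13] concern exactly given dynamics. The closest result to ours is that of Graça and Zhong [14], who construct basins of attraction whose non-computability survives perturbation. They store configurations as integers in an unbounded state space. Here the domain is bounded, the margin is given, and true instances cannot even be confirmed.

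Several ingredients are borrowed. Checking two isolated processes against each other follows Pnueli and Rosner [15]; see also [16]. Making acceptance rarer than detection is familiar from finite-state interactive proofs [17]. Iterating a map by a clocked equation with error correction comes from [18], [10]. The coding of expanding directions is due to Shub [19]. Rare switches that change a Lyapunov exponent appear in Kifer's example [20].

## II. Preliminaries

We write $|C|$ for the Lebesgue measure of a set, $\mathbb T=\mathbb R/\mathbb Z$, and $\langle s\rangle$ for the distance from $s$ to $\mathbb Z$. The bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise. For $S\subseteq\mathbb R^n$, $S^\delta$ is its open $\delta$-neighbourhood, and $S^{-\delta}$ is the complement of $(\mathbb R^n\setminus S)^\delta$.

### A. Problem Statement

An *instance* consists of a system
$$\dot{\mathbf x}=\mathbf f(\mathbf x),\qquad \mathbf x\in\mathbb R^n,\tag{1}$$
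a bounded open safe set $\mathcal X$, an open initial set $\mathcal X_0\subseteq\mathcal X$ and a compact target set $\mathcal X_r\subseteq\mathcal X$. The field is polynomial, each set is given by one polynomial inequality, and all coefficients are rational.

**Definition 1 (Reach-avoid Properties).** A trajectory *succeeds* if, for some $T>0$, it lies in $\mathcal X$ on $[0,T]$ and in $\mathcal X_r$ at time $T$. The *strong* property holds if the trajectories from all points of $\mathcal X_0$ succeed. The *weak* property holds if those from almost all points succeed.

**Definition 2 (Margin).** A *$\delta$-disturbance* is a $C^2$ map $\mathbf d:\mathbb R\times\mathcal X\to\mathbb R^n$ with $|\mathbf d|\le\delta$, $\|D\mathbf d\|\le\delta$, and $D^2\mathbf d$ bounded by an arbitrary constant. A property holds *with margin $\delta$* if, for every $\delta$-disturbance, it holds for $\dot{\mathbf x}=\mathbf f(\mathbf x)+\mathbf d(t,\mathbf x)$, started at time $0$, with the sets $\mathcal X^{-\delta}$, $\mathcal X_0^\delta$ and $\mathcal X_r^{-\delta}$.

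The $C^1$ norm is the natural one, since density conditions involve $\mathbf f$ and its first derivatives.

**Definition 3 (Certificate Scheme).** A *certificate scheme* is an algorithm that receives an instance, a rational $\delta>0$ and a finite string, and may accept them. It is *sound* for a property if acceptance implies that the undisturbed instance has that property.

### B. Conditions for Reach-avoid Verification

A typical sufficient condition for the weak property is the following.

**Proposition 1 (Theorem 1, [1]).** Let $\lambda$ be continuous and positive on $\overline{\mathcal X\setminus\mathcal X_r}$. Suppose that $\rho\in C^1(\overline{\mathcal X})$ is positive on $\mathcal X_0$, nonpositive on $\partial\mathcal X$, and satisfies $\operatorname{div}(\rho\mathbf f)\ge\lambda\rho$ on $\overline{\mathcal X\setminus\mathcal X_r}$. Then the weak property holds.

For the strong property, completeness under a margin is standard.

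**Proposition 2.** Some scheme that is sound for the strong property certifies every instance having that property with a margin.

*Proof.* Every point of the compact set $\overline{\mathcal X_0}$ reaches the interior of $\mathcal X_r$ within $\mathcal X$. Hence finitely many rational boxes cover $\overline{\mathcal X_0}$, each of which is carried into that interior at a rational time. Validated integration checks such a list. ∎

## III. Incompleteness of Weak Reach-avoid Verification

In this section we show that Proposition 2 has no counterpart for the weak property.

A two-counter machine $M$ starts with both counters at zero. Each instruction tests them for zero, changes each by at most one without making it negative, and selects the next instruction. We let the halt instruction repeat forever. Halting of these machines is complete for the recursively enumerable sets [21].

**Theorem 1.** Let $n\ge79$. From $M$ one can compute an instance $\mathcal I_M$ in $\mathbb R^n$, whose safe and initial sets are balls, and a rational $\delta_M>0$ such that:

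1. if $M$ does not halt, $\mathcal I_M$ has the weak property with margin $\delta_M$;
2. if $M$ halts, $\mathcal I_M$ does not have the weak property.

**Corollary 1.** Let $n\ge79$. From any scheme that is sound for the weak property, one can compute an instance in $\mathbb R^n$ and a $\delta>0$ such that the weak property holds with margin $\delta$, but no certificate is accepted. In particular, no algorithm distinguishes instances with a given margin from false instances.

*Proof.* The machines $M$ for which $(\mathcal I_M,\delta_M)$ has an accepted certificate form a recursively enumerable set. By soundness and part 2, none of them halts. The set of non-halting machines is productive, so one can compute a non-halting machine outside this set. Apply part 1. A distinguishing algorithm would be a sound scheme accepting every instance with the given margin. ∎

The remaining subsections prove Theorem 1.

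### A. Two Provers and a Monitor

For an instruction $\ell$ and integers $0\le m,m'<N$, the *block* $W(\ell,m,m',N)$ is the word with letters $(\ell,[i\le m],[i\le m'])$, $i=1,\dots,N$. Its successor $W^+$ is the block of length $N+1$ that describes the next configuration. Let $W_k$ be the block of length $k+1$ that describes $M$ after $k$ steps. The *transcript* is
$$s=s_0s_1s_2\cdots=\triangleright\,\#\,W_0\,\#\,W_1\,\#\cdots.$$
A letter is *halting* if it contains the halt instruction.

The *prover* is a finite automaton with six counters, initially zero, whose state after $l$ steps displays $s_l$. The counters form two banks of three. When the $\#$ before $W_k$ is displayed, the active bank holds $k+1$ and the two counters of $M$, and the other bank is empty. While the first active counter is nonzero, each step moves one unit from every nonzero active counter to its twin and displays the corresponding letter. One further step executes the instruction on the twins, increments the first twin, exchanges the banks and displays $\#$. Each counter changes by at most one per step.

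The *monitor* reads two tracks of letters in parallel. It enters an absorbing alarm state once it has read a factor of either of the following kinds.

- **(A1)** The factor has length $7$, and one track begins with $\triangleright$ but differs from $\triangleright\#W_0\#W_1\#$.
- **(A2)** The tracks are $\#\,U\,\#\,V$ and $*\,\#\,U'\,\#\,W\,\#\,*$, in either order. Here $U,U',W$ are blocks, $U$ is one letter longer than $U'$, each $*$ is any letter, and $V\ne W^+\#$.

A finite automaton suffices. Blocks form a regular language, the length condition says that two separators are aligned, and $W^+$ can be checked against $W$ with bounded look-ahead.

**Lemma 1.**

(a) Two suffixes of $s$ never raise an alarm.

(b) Let $T\ge1$ and $N=15T$. For $j\in\{1,2\}$ and $1\le t<N$, let $(s^{j,t}_l)_{t\le l<N}$ be a word beginning with $\triangleright$. Suppose that none of the pairs $(s^{1,t_1}_l,s^{2,t_2}_l)_{\max(t_1,t_2)\le l<N}$ raises an alarm. Then the first $T$ letters of $s^{1,1}$ are those of $s$.

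*Proof.* (a) Rule (A1) never applies. In (A2) we must have $U=W_k$ and $U'=W_{k-1}$ for some $k$. Then $W=W_k$ and $V=W_{k+1}\#$.

(b) Let $\pi_k=\triangleright\#W_0\#\cdots W_k\#$ have length $\lambda_k$. Then $\lambda_1=7$ and $\lambda_{k+1}=\lambda_k+k+3\le2\lambda_k$. We claim that $s^{j,t}$ begins with $\pi_k$ whenever $t+2\lambda_k\le N$. For $k=1$ this follows from (A1).

Suppose that $t+2\lambda_{k+1}\le N$. By induction, both $s^{j,t}$ and $s^{3-j,t+k+2}$ begin with $\pi_k$. The separator after $W_k$ in the first is aligned with the separator after $W_{k-1}$ in the second. Rule (A2) therefore forces the first to continue with $W_{k+1}\#$. This proves the claim.

The least $k\ge1$ with $\lambda_k\ge T$ has $\lambda_k\le7T$, so the claim applies with $t=1$. ∎

### B. Construction of the Instance

The state has the following $79$ real coordinates.

| Variables | Space | Role |
|---|---|---|
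| $c$ | $\mathbb C$ | clock |
| $b_1,\dots,b_4$ | $\mathbb C^4$ | angles $\theta_j=\arg b_j/2\pi$ |
| $q_1,q_2,z$ | $\mathbb R^3$ | states of two provers and the monitor |
| $g,\varphi$ | $\mathbb R^2$ | gate and mode |
| $a$ | $\mathbb C^4\times\mathbb R^5$ | buffer for $b=(b_1,\dots,b_4,q_1,q_2,z,g,\varphi)$ |
| $u_{ji},\zeta_{ji},p_{ji}$ | $(\mathbb R\times\mathbb C\times\mathbb R)^{12}$ | counter $i$ of prover $j$, and its increment |
| $\omega,v_+,v_-$ | $\mathbb R^3$ | balance of the modes, and two timers |

For $n>79$, add dummy components of $p$ whose update is $0$.

Prover $j$ will run while $\theta_j$ is near $0$ and restart otherwise. In each mode $\varphi=\pm1$, one timer grows towards the target and the other shrinks faster. Avoiding the target thus requires infinitely many mode switches, apart from a null set. A switch requires prover 1 to display a halting letter, and $\theta_3,\theta_4$ to have stayed near $0$ since its restart.

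**The ideal map.** Code the automaton states by integers. Both initial states have code $0$, and the alarm has code $z^*$. Fix the following bounded smooth functions, built from one computable smooth step function.

- $Q(q,u)$ and $I_i(q,u)\in[-1,1]$ are the prover's next state and increments whenever $q$ is within $1/4$ of a code and no $u_i$ lies in $(1/3,2/3)$. The value $u_i\ge2/3$ is read as "counter $i$ is zero".
- $A(z,q_1,q_2)$ is the monitor's next state whenever all three arguments are within $1/4$ of codes.
- $h(q)\in[0,1]$ equals $1$ within $1/4$ of the codes displaying halting letters, and $0$ within $1/4$ of the other codes.
- $\operatorname{sg}$ and $\operatorname{sat}$ are odd and nondecreasing. The first is $0$ on $[0,1/3]$ and $1$ on $[2/3,\infty)$. The second is the identity on $[0,1/2]$ and $1$ on $[1,\infty)$.

For integers $\Theta$ and $L$ chosen below, put
$$J=L^{30},\qquad \mathbf L=\operatorname{diag}(L,L,J,J),\qquad \Delta=L^2J^2,\qquad r=\frac1{8L}.$$
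Let $\chi:\mathbb T\to[0,1]$ be smooth, equal to $1$ for $\langle\theta\rangle\le r$ and to $0$ for $\langle\theta\rangle\ge2r$. Define $\hat\chi$ likewise, with $1/J$ in place of $r$. A *register* $w$ is either $u_{ji}$, with $\mu=-1$, or $\zeta_{ji}$, with $\mu=\mathrm i$. The ideal map is
$$
\begin{aligned}
\theta^+&=\mathbf L\theta,\qquad |b_j^+|=1,\qquad a^+=b^+,\\
q_j^+&=\chi(\theta_j)\,Q(q_j,u_j),\\
z^+&=\chi(\theta_1)\chi(\theta_2)\,A(z,q_1,q_2),\\
g^+&=\hat\chi(\theta_3)\hat\chi(\theta_4)\big(1-\chi(\theta_1)+\chi(\theta_1)\operatorname{sg}(g)^2\big),\\
\varphi^+&=(1-\sigma)\operatorname{sat}(\Theta\varphi)-\sigma\operatorname{sg}(\omega),\qquad \sigma=\hat\chi(\theta_1)\operatorname{sg}(g)^2h(q_1),\\
p_{ji}^+&=2\pi I_i(q_j,u_j)-\sin(\operatorname{Im}\zeta_{ji}),\\
w^+&=1+e^{-40(1-\chi(\theta_j))}\big(e^{\mu p_{ji}^+}w-1\big),\\
v_\pm^+&=\Theta^{\pm2\operatorname{sg}(\varphi)-1}\,v_\pm .
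\end{aligned}\tag{2}
$$
In addition, $\omega^+$ results from following $\dot\omega=1-\omega^2$ for time $\operatorname{sg}(\varphi)/10$. The clock obeys $\dot c=(\mathrm i+1-|c|^2)c$, and $c^+$ is its value at time $t^+=t+2\pi$.

**Constants.** Write a point of the section $\{\arg c=0\}$, together with its time, as $(\theta,y)\in\mathbb T^4\times\mathbb R^{n-4}$. Here $y$ consists of $t$, $c$, the $|b_j|$ and the remaining variables. Let $Y$ be the box in which:

- $t$ is free, and $c,|b_j|\in[1/2,2]$;
- $|\varphi|,|\omega|,|v_\pm|\le2$;
- the real coordinates of the registers have modulus at most $10^9$;
- all other coordinates have modulus at most $10+\sup|Q|+\sup|A|$.

Let $Y'$ be its $1/4$-neighbourhood. Let $\psi$ be a cutoff, independent of $t$, that equals $1$ on $Y$ and is supported in $Y'$. Multiplying every component of $y^+$ except $t^+$ by $\psi$ gives a global map $F$.

Let the integer $\Lambda$ bound the $y$-derivative of $F$ with $v_\pm^+$ and both copies of $\varphi^+$ omitted. It can be chosen independently of $\Theta$ and $L$. Put $\Theta=\Lambda+10$. The whole $y$-derivative of $F$ then has an integer bound $\Lambda'\ge\Lambda$ that is independent of $L$. Put $L=\Lambda'+10^9$. Finally, take an integer $B\ge\sup\|DF\|+\Theta+1$, and put
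$$\eta=\min\Big\{\frac1{2J},\frac1{B+2}\Big\}.$$

**The vector field.** Let $\beta_1,\dots,\beta_4\ge0$ be smooth functions of $\arg c$ with integral $1$, supported in consecutive disjoint subintervals of $(2,4)$. Add to the clock equation
$$\dot a=K\beta_1(b^+-a),\qquad \dot p=K\beta_1(p^+-p),\qquad \dot b=K\beta_4(a-b),\tag{3}$$
$$\dot w=\mu P_{ji}w+R_j(1-w),\qquad \dot\omega=P_0(1-\omega^2),\qquad \dot v_\pm=P_\pm v_\pm,\tag{4}$$
where $b^+$ and $p^+$ are the functions in (2), and
$$P_{ji}=\beta_2p_{ji},\quad R_j=40\beta_3(1-\chi(\theta_j)),\quad P_0=\tfrac1{10}\beta_2\operatorname{sg}\varphi,\quad P_\pm=\beta_2(\pm2\operatorname{sg}\varphi-1)\log\Theta .$$
Functions of $\arg c$ or $\arg b_j$ are cut off smoothly where the modulus is below $1/8$.

Let $\mathcal X_0$ be the ball of radius $1/100$ about the point with $c=-\mathrm i$, $b_1=\dots=b_4=-1$ and all other coordinates zero.

**Lemma 2.** One can compute a rational polynomial field $\mathbf f$, a ball $\mathcal X$ centred at $0$ and a rational $\delta\in(0,r/16]$ with the following properties.

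(a) Under every $\delta$-disturbance, trajectories from $\mathcal X_0^\delta$ or from $\mathbb T^4\times Y'$ next reach the section without leaving $\mathcal X^{-1}$. While $\arg c$ runs through $[-2,2]$, the variables other than $c$ move by at most $\eta$. The return map differs from the ideal map by a term $\mathcal E$ such that $|\psi\mathcal E|,\|D(\psi\mathcal E)\|\le\eta$ and $D^2(\psi\mathcal E)$ is bounded.

(b) Without disturbance, (4) holds with real polynomials $P_{ji},R_j,P_0,P_\pm$, and $v_\pm$ occur in $\mathbf f$ only as the displayed factors. Over a period starting in $\mathbb T^4\times Y$, the integrals of $P_{ji},P_0,P_\pm$ are within $\eta$ of $p^+_{ji}$, $\operatorname{sg}(\varphi)/10$ and $(\pm2\operatorname{sg}\varphi-1)\log\Theta$, respectively. Also $\int|P_{ji}|\le9$.

(c) In the situation of (b), let $j\in\{1,2\}$ and let $\varrho=|a_j-1|+|b_j-1|$ at the start of the period. At its end, $a_j$ and $b_j$ are within $\eta\varrho$ of $b_j^+$. If the period starts with $\langle\theta_j\rangle\le r$, then $\int|R_j(1-w)|\le\eta\varrho$ for each register of prover $j$.

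*Proof.* In (3) and (4) the four phases act one after another. The first brings $(a,p)$ to $(b^+,p^+)$, up to $e^{-K}$ times the initial difference. The second and third update $w,\omega,v_\pm$, and the fourth brings $b$ to $a$. The return map is thus a smooth function of the state and of $e^{-K}$, equal to the ideal map at $e^{-K}=0$.

Fix a large $K$, and then a ball containing all these trajectories with room to spare. On a cube containing the ball, approximate the right-hand sides of (3) and the coefficients in (4) within $\epsilon$ in $C^1$ by rational polynomials. In each case use only the variables on which the function depends. Gronwall's inequality for the flow and its variational equations gives (a) and (b) when $\epsilon$ and $\delta$ are small.

The smooth functions $\dot a_j,\dot b_j,R_j$ depend only on $(c,a_j,b_j)$ and vanish at $a_j=b_j=1$. Subtract from their approximations the values at $a_j=b_j=1$. The $C^1$ errors remain $O(\epsilon)$, and the pointwise errors become $O(\epsilon(|a_j-1|+|b_j-1|))$. By Gronwall's inequality, $(a_j,b_j)$ then stays within $O(\varrho)$ of $(1,1)$ and within $O(\epsilon\varrho)$ of its smooth counterpart. If $\langle\theta_j\rangle\le r$, the smooth $R_j$ vanishes along that counterpart. This gives (c).

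All constants come from derivative bounds for explicit functions on explicit boxes, so they are computable. ∎

**The target.** For $\nu=1,\dots,4$, let $\mathcal B_\nu$ be the set of points $(\theta,y)$ satisfying at least one of the following.

- **(B1)** Some register has $|w|\ge10^9/\nu$, or $\max(|\omega|,|v_+|,|v_-|)\ge1+1/\nu$.
- **(B2)** For some $j\in\{1,2\}$, $\langle\theta_j\rangle\le\nu r/4$ and $q_j$ is at distance at least $1/(4\nu)$ from every code.
- **(B3)** $\langle\theta_1\rangle,\langle\theta_2\rangle\le\nu r/4$ and $|z-z^*|\le\nu/8$.

The $r/4$-neighbourhood of $\mathcal B_\nu$ lies in $\mathcal B_{\nu+1}$. Let $\mathcal K\subset\mathbb R^n$ consist of the section points in $\mathcal B_3\cap\mathcal X^{-1}$ with $c,|b_j|\in[1/2,2]$. Choose a rational polynomial sublevel set $\mathcal X_r$ with
$$\mathcal K^{r/16}\subseteq\mathcal X_r\subseteq\mathcal K^{r/8}.$$
To obtain one, approximate $\operatorname{dist}(\cdot,\mathcal K)-3r/32$ on $\overline{\mathcal X}$ and add a high even power of $|\mathbf x|/(R-\frac12)$, where $R$ is the radius of $\mathcal X$. Since $\mathcal K$ is semialgebraic with algebraic coefficients, a suitable polynomial can be found by search. This defines $\mathcal I_M$ and $\delta_M=\delta$.

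We call the crossings of the section *steps*, the first being step $0$. The return map, and the map from $\mathcal X_0^\delta$ to step $0$, are local diffeomorphisms, because they follow a flow between transversal hypersurfaces of space-time. Step $0$ lies in $\mathbb T^4\times Y$ and outside $\mathcal B_4$.

Put $G=F+\psi\mathcal E$. A point of $\mathbb T^4\times Y$ is mapped into that set or into $\mathcal B_1$. So a $G$-orbit starting there is a true orbit up to and including its first visit to $\mathcal B_1$. We will use three facts.

- If a trajectory from $\mathcal X_0^\delta$ meets $\mathcal B_3$, its first visit lies in $\mathcal K\subseteq\mathcal X_r^{-\delta}$, so it succeeds.
- If it avoids $\mathcal B_4$ at all steps, it never enters $\mathcal X_r$. Indeed, at each step its non-clock variables are at distance at least $r/2$ from those of $\mathcal K$, and they move by at most $\eta$ near the section.
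- Call a step a *run*, *transit* or *reset* step for $j$ according as $\langle\theta_j\rangle$ lies in $[0,r]$, $(r,2r)$ or $[2r,1/2]$. Step $0$ is a reset step. A transit step is always followed by a reset step, since then $\langle L\theta_j\rangle>1/8$.

### C. Symbolic Coordinates

Fix a $\delta$-disturbance. The following standard estimate is proved in the Appendix.

**Lemma 3.** Let $(x,y)\mapsto(\mathbf Ax,\Psi(x,y))+E(x,y)$ have bounded second derivatives, with $x\in\mathbb R^d$ and $d\le5$. Let $\mathbf A$ be diagonal with entries at least $\max(10,\sup\|D_y\Psi\|+2)$. Suppose that $\|D\Psi\|\le B$ and $|E|,\|DE\|\le\eta$. For fixed $y_0$, the $k$th iterate of $(x,y_0)$ has the form $(X_k(x),\gamma_k(X_k(x)))$ with $\|D\gamma_k\|\le B+1$. Moreover, $X_{k+1}=T_k\circ X_k$, where the $T_k$ are diffeomorphisms of $\mathbb R^d$ with uniformly bounded second derivatives and
$$|T_k(x)-\mathbf Ax|\le\eta,\qquad\|DT_k^{-1}\|\le\tfrac19,\qquad\tfrac12\le\frac{\det DT_k}{\det\mathbf A}\le2 .$$

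Apply the lemma to $G$, with $\theta$ lifted to $x\in\mathbb R^4$ and with $y_0\in Y$. The uniform limit $H=\lim\mathbf L^{-k}X_k$ satisfies $|X_k-\mathbf L^kH|\le\eta$. It is injective because the $T_k$ expand, and it is at bounded distance from the identity. By invariance of domain it is a homeomorphism of $\mathbb R^4$.

A *cell of level $k$* is a set $\{x:\mathbf L^kH(x)\in\mathbf m+[0,1)^4\}$ with $\mathbf m\in\mathbb Z^4$. On it we use the coordinate $\xi=\mathbf L^kH-\mathbf m$. The cells form nested partitions. There are constants $C_1$ and $N_1$ such that:

- **(C1)** On a cell of level $k$, the angle $\theta$ at step $k+l$ is within $\eta$ of $\mathbf L^l\xi$ modulo $\mathbb Z^4$, for every $l\ge0$.
- **(C2)** If $C'\subseteq C$ have levels $k+l$ and $k$, then $C_1^{-1}(2\Delta)^{-l}\le|C'|/|C|\le C_1(\Delta/2)^{-l}$.
- **(C3)** Two orbits from one cell of level $k+N_1$ are less than $r/4$ apart at all steps up to $k$.

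Property (C1) is immediate. For the others, note that $X_k(C)$ lies between cubes of sides $1-2\eta$ and $1+2\eta$. Hence $X_i(C)$ has diameter at most $3\cdot9^{i-k}$ for $i\le k$, which gives (C3). The functions $\log\det DT_i$ are uniformly Lipschitz, so $\det DX_k$ varies on $C$ by a bounded factor. The determinant bound in Lemma 3 now gives (C2).

### D. The Non-halting Case

A *survivor* is a point whose orbit never meets $\mathcal B_3$. Let $\tau(x)$ be the first step at which the orbit of $x$ meets $\mathcal B_2$. A cell of level $k$ is *live* if it contains a survivor. It is *dirty* if one of its orbits meets $\mathcal B_1$ by step $k$. By (C3), $\tau>k-N_1$ throughout a live cell, and a dirty cell has a subcell of level $k+N_1$ on which $\tau\le k$.

Put $\alpha=(2JC_1(2\Delta)^{N_1})^{-1}$. For a cell $C$ of level $k$ and $l\ge1$, define
$$\operatorname{Hole}(C,l)=C\cap\{\tau\le k+15l\},$$
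$$\operatorname{Gate}(C,l)=\{x\in C:\langle\theta_3\rangle,\langle\theta_4\rangle<2/J\text{ at steps }k,\dots,k+l-1\}.$$
Call $(C,l)$ *leaky* if $C$ is live and $|\operatorname{Hole}(C,l)|\ge\alpha J^{-3l/2}|C|$. By (C2), for $0\le i\le15l$,
$$|\operatorname{Hole}(C,l)|\ge2J\alpha(2\Delta)^{-i}|C|\cdot\#\{\text{dirty cells of level }k+i\text{ in }C\}.\tag{5}$$

**Lemma 4.** Almost every $x$ lies in $\operatorname{Gate}(C,l)$ for only finitely many leaky pairs $(C,l)$.

*Proof.* By (C1), on $\operatorname{Gate}(C,l)$ each of the first $l$ base-$J$ digits of $\xi_3$ and $\xi_4$ takes at most six values. So this set meets at most $(36L^2)^l$ cells of level $k+l$. For a leaky pair, (C2) gives
$$|\operatorname{Gate}(C,l)|\le C_1(72J^{-2})^l|C|\le C_1\alpha^{-1}(72J^{-1/2})^l\,|\operatorname{Hole}(C,l)| .$$
For fixed $l$, a point lies in the hole of a live cell of level $k$ only if $k-N_1<\tau\le k+15l$. This allows at most $15l+N_1$ values of $k$. Summing over the leaky pairs inside one cell $C^0$ of level $0$ gives
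$$\sum|\operatorname{Gate}(C,l)|\le C_1\alpha^{-1}|C^0|\sum_{l\ge1}(15l+N_1)(72J^{-1/2})^l<\infty .$$
The Borel–Cantelli lemma applies. ∎

The next lemma shows that every false report of halting is paid for by a leak.

**Lemma 5.** Suppose that $M$ does not halt. Let $x^*$ be a survivor whose step $0$ is a reset step for prover 1, and let $\sigma\ne0$ at its step $m$. Then $x^*\in\operatorname{Gate}(C,l)$ for a leaky pair in which $C$ has level $m-l$.

*Proof.* At step $m$ we have $\langle\theta_1\rangle<2/J$, $|g|>1/3$ and $h(q_1)\neq0$. Since (B2) fails, prover 1 displays a halting letter.

Let $k=m-T$ be the last step before $m$ that is not a run step for prover 1. It is a reset step, because a run step follows it. Reading the equation for $g$ backwards shows that $|g|>1/3$ at steps $k+1,\dots,m$, and that $\hat\chi(\theta_3)\hat\chi(\theta_4)\ne0$ at steps $k,\dots,m-1$. Let $C^{(l)}$ be the cell of level $m-l$ containing $x^*$. Then $x^*\in\operatorname{Gate}(C^{(l)},l)$ for $1\le l\le T$. Suppose that none of these pairs is leaky.

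*The halting letter spreads.* By (5), the number of dirty cells of level $m$ in $C^{(l)}$ is less than
$$\frac{(2\Delta)^lJ^{-3l/2}}{2J}=\frac{(2L^2J^{1/2})^l}{2J}\le\frac{J^{l-1}}2 .$$
Let $S_l\subset C^{(l)}$ be the square on which $\xi_1,\xi_2$ have their values at $x^*$. The cells of level $m$ cut it into $J^l$ rows and $J^l$ columns. Let $U_l$ be the union of the rows and columns that meet no dirty cell of level $m$. It contains a full row and a full column, so it is connected.

On $S_l$ we have $\langle\theta_1\rangle\le2/J+2\eta\le r/4$ at step $m$. On $U_l$, therefore, $q_1$ is within $1/4$ of a code at that step. By continuity, the displayed letter is constant on $U_l$.

Now $U_1=S_1$ contains $x^*$. For $l\ge2$, one of the $J^{l-1}$ rows of $S_l$ that cross $S_{l-1}$ belongs to $U_l$, so $U_l$ meets $U_{l-1}$. Hence a halting letter is displayed at step $m$ throughout $U_T$. This set covers at least half of $S_T$.

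*The monitor detects it.* Use the coordinate $\xi$ of $C^{(T)}$, and fix a value of $(\xi_3,\xi_4)$ occurring in $U_T$. We claim that some point of the slice $(\xi_1,\xi_2)\in[0,1)^2$ meets $\mathcal B_1$ by step $k+15T$. Suppose not.

For $1\le l\le T$ we have $\langle L^l\xi_1^*\rangle\le r+\eta\le1/(4L)$, so these distances are multiplied by $L$ at each step. Thus some integer $i_0$ satisfies $L^T|\xi_1^*-i_0/L|\le2/J+\eta$. Since step $k$ is a reset step, $1\le i_0\le L-1$. As $\xi_1$ moves from $\xi_1^*$ to $i_0/L$, the bound $\langle\theta_1\rangle\le r/4$ persists at step $m$. So the point $(i_0/L,\xi_2^*)$ also displays a halting letter at that step.

Put $\xi^{1,1}=i_0/L$, and put $\xi^{j,t}=L^{-t}$ for all other $j\in\{1,2\}$ and $1\le t<15T$. On the segment $\xi_j=\xi^{j,t}$, step $k+t-1$ resets prover $j$, and $\langle\theta_j\rangle\le\eta$ at all later steps. By (B2) and continuity, the letter $s_l^{j,t}$ displayed at step $k+l$, for $t\le l<15T$, is constant along the segment. The first of these letters is $\triangleright$.

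At the crossing point $(\xi^{1,t_1},\xi^{2,t_2})$, we have $|z|\le\eta$ at step $k+\max(t_1,t_2)$. From then on $z$ follows the monitor within $\eta$. Since (B3) fails, no alarm is raised. By Lemma 1(b), $s^{1,1}_T$ is a letter of the transcript. But it is a halting letter, and $M$ does not halt. This proves the claim.

The claim shows that $C^{(T)}$ contains at least $J^{30T}/2$ dirty cells of level $k+15T$. By (5), its hole has relative measure at least $\alpha(2L^2)^{-15T}\ge\alpha J^{-3T/2}$. So $(C^{(T)},T)$ is leaky, a contradiction. ∎

**Lemma 6.** The survivors in $\mathbb T^4\times Y$ that have $\sigma\neq0$ at only finitely many steps form a null set.

*Proof.* Once $\sigma$ vanishes permanently, each new $\varphi$ is within $\eta$ of $\operatorname{sat}(\Theta\varphi)$. If $|\varphi|>1/(2\Theta)$ at such a step, then two steps later $\varphi$ is within $\eta$ of $1$ or $-1$, and it stays there. So eventually the ideal updates of $(\varphi,v_+,v_-)$ are given by one fixed formula among
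$$(\Theta\varphi,\Theta^{-1}v_+,\Theta^{-1}v_-),\qquad(1,\Theta v_+,\Theta^{-3}v_-),\qquad(-1,\Theta^{-3}v_+,\Theta v_-).$$

Substitute that formula globally in $F$, including the buffer copy of $\varphi$, and keep the error term $\psi\mathcal E$. Let $v$ be the coordinate that is multiplied by $\Theta$. By the choice of $\Theta$ and $B$, Lemma 3 applies to the new map with $x=(\theta,v)$ and $\mathbf A=\operatorname{diag}(\mathbf L,\Theta)$.

For fixed $y_0$, let $Z$ be the set of $x\in[0,1]^4\times\mathbb R$ whose orbits keep $|v|\le2$. Then $X_k(Z)\subseteq\mathbf L^k[-1,2]^4\times[-2,2]$, while $\det DX_k\ge(\Delta\Theta/2)^k$. Hence $|Z|\le324(2/\Theta)^k$ for every $k$, and $Z$ is null.

By Fubini's theorem, every survivor in question eventually enters one of three null sets. Its orbit follows the return map, which is a local diffeomorphism. Preimages of null sets under that map are null. ∎

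*Proof of Theorem 1, part 1.* Distinct steps $m$ in Lemma 5 give distinct leaky pairs. By Lemma 4 and Fubini's theorem over $y_0$, the survivors that start with a reset step and have $\sigma\ne0$ infinitely often form a null set. By Lemma 6, so do the other survivors that start with a reset step. Thus almost every trajectory from $\mathcal X_0^\delta$ meets $\mathcal B_3$ and succeeds. The disturbance was arbitrary. ∎

### E. The Halting Case

Now let $\mathbf d=0$. We first show that the undisturbed provers make no errors.

**Lemma 7.** Every trajectory from $\mathcal X_0\cap\{v_\pm=0\}$ avoids $\mathcal B_4$ at all steps. At the $(N+1)$st consecutive run step for prover $j$, the variable $q_j$ is within $\eta$ of the prover's state after $N$ steps.

*Proof.* We use induction on the current step, so Lemma 2 applies to all earlier periods. Suppose that the current step ends $N+1$ consecutive run steps, and renumber them $0,\dots,N$. They follow a reset step. By (2), at step $0$ we have $|q_j|\le\eta$, and $|w-1|\le10^{-4}$ for the registers of prover $j$.

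Let $\varrho_i$, $\epsilon_i$ and $\vartheta_i$ be the values of $\varrho$, $|b_j^+-1|$ and $\langle\theta_j\rangle$ at step $i$. For $0<i<N$, Lemma 2(c) gives
$$\varrho_i\le2\epsilon_{i-1}+2\eta\varrho_{i-1},\qquad\epsilon_{i-1}\le2\pi\vartheta_i+2\eta\varrho_{i-1},\qquad4L\vartheta_i\le\epsilon_i\le\varrho_{i+1}+\eta\varrho_i .$$
Hence $\varrho_i\le(16/L)\max(\varrho_{i-1},\varrho_{i+1})$. Since every $\varrho_i$ is at most $5$,
$$\varrho_i\le5(16/L)^{m_i},\qquad m_i=\min(i,N-i).\tag{6}$$

For each counter, let $\kappa(t)$ be the integral of its coefficient $P$ from step $0$. Let $\kappa_l$ be its value at step $l$, and let $n_l$ be the true counter value. We show by induction on $l\le N$ that $q_j$ is correct within $\eta$ and that $|\kappa_l-2\pi n_l|\le0.1$ for every counter.

Variation of constants in (4) gives
$$w_l-e^{\mu\kappa_l}=e^{\mu\kappa_l}(w_0-1)+\int e^{\mu(\kappa_l-\kappa(t))}R_j(1-w)\,dt .$$
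During period $i<l$,
$$\kappa(t)-\kappa_l\le\min\big(9(i+1)+0.1,\;9(l-i)\big)\le10+9m_i .$$
By (6) and Lemma 2(c), the integral has modulus at most $5e^{10}\eta\sum_i(16e^9/L)^{m_i}\le20e^{10}\eta$. Therefore $|w_l-e^{\mu\kappa_l}|\le0.01$.

It follows that $|w_l|\le2$, that $u\ge0.89$ if $n_l=0$, and that $u\le0.02$ otherwise. So the zero tests and the next state are correct. With $\epsilon=\kappa_l-2\pi n_l$,
$$|\kappa_{l+1}-2\pi n_{l+1}|\le|\epsilon-\sin\sin\epsilon|+0.01+\eta\le0.1 .$$
This completes the inner induction and excludes (B2).

If both provers are running, the monitor was reset at the later of their last reset steps. It has since read two suffixes of the transcript, so Lemma 1(a) excludes (B3).

Finally, $|w|\le2$ initially, at run steps, and immediately after reset steps. Two transit steps are never consecutive, so every step comes at most two steps after one of these. One period turns $|w|$ into at most $e^8|w|+2$, so $|w|<10^8$ at all steps. By (4), $|\omega|<1$ and $v_\pm=0$. This excludes (B1). ∎

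*Proof of Theorem 1, part 2.* Let $s_N$ be a halting letter, and put $N_0=N+32$. In a cell of level $k$, consider the subcell of level $k+N_0$ with lower corner $\xi=(1/L,0,0,0)$. On it, step $k$ resets prover 1, and $\langle\theta_1\rangle\le1/J$ at the next $N+1$ steps. Also $\langle\theta_3\rangle,\langle\theta_4\rangle\le1/J$ at steps $k,\dots,k+N+1$. A trajectory of Lemma 7 in this subcell therefore has $\sigma=1$ at step $k+N+1$.

By (C2), the subcell has relative measure at least a constant $\alpha'>0$. The fraction of points that miss it at the $\lceil\sqrt k\rceil$ levels $k,k+N_0,k+2N_0,\dots$ is at most $(1-\alpha')^{\sqrt k}$, which is summable. By the Borel–Cantelli lemma and Fubini's theorem, almost every trajectory from $\mathcal X_0\cap\{v_\pm=0\}$ has a step with $\sigma=1$ within $O(\sqrt k)$ steps after step $k$. Here the measure is that of the subspace $\{v_\pm=0\}$.

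Fix such a trajectory, and let $\varpi_k$ be the value of $\operatorname{artanh}\omega$ at step $k$. By Lemma 2(b),
$$|\varpi_{k+1}-\varpi_k-\operatorname{sg}(\varphi_k)/10|\le\eta .$$
On an interval of steps with $\varpi>1$ we have $\operatorname{sg}\omega=1$. After the first step of the interval with $\sigma=1$, the mode stays within $\eta$ of $-1$ for the rest of the interval, whatever values $\sigma$ takes. So $\varpi$ decreases from then on. The case $\varpi<-1$ is symmetric. Hence $\varpi_k=O(\sqrt k)$, and
$$\Big|\sum_{i<k}\operatorname{sg}\varphi_i\Big|\le10\eta k+O(\sqrt k).$$
The integrals of $P_\pm$ over the first $k$ periods are therefore at most
$$(20\eta-1)k\log\Theta+\eta k+O(\sqrt k),$$
which tends to $-\infty$.

Changing the initial values of $v_\pm$ affects neither $P_\pm$ nor the other coordinates. So for all sufficiently small initial values we have $|v_\pm|\le1$ at every step, and the trajectory still avoids $\mathcal B_4$. By Fubini's theorem, a subset of $\mathcal X_0$ of positive measure never reaches $\mathcal X_r$. ∎

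## IV. Examples

The first example illustrates Definition 2, and the other two show the scope of Corollary 1.

**Example 1.** Let $\dot x=x$, $\mathcal X=(-3,3)$, $\mathcal X_0=(-\frac12,\frac12)$ and $\mathcal X_r=\{1\le|x|\le2\}$. The strong property fails at $0$. Under a $\frac1{10}$-disturbance, any two solutions separate at rate at least $0.9$, so at most one stays in $(-1.1,1.1)$ forever. The weak property thus holds with margin $\frac1{10}$.

**Example 2.** Fix a degree. The existence of polynomials $\rho$ and $\lambda$ of that degree, with real coefficients, satisfying Proposition 1 is decidable by Tarski's theorem. The degree itself therefore serves as a finite certificate. The same applies to any effectively given hierarchy of first-order conditions on polynomial or rational unknowns. Every sound hierarchy of this kind is infeasible at all levels for some instance in $\mathbb R^{79}$ that has a margin.

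**Example 3.** Let $M$ search for a contradiction in ZFC. If ZFC is consistent, $\mathcal I_M$ has the weak property with margin $\delta_M$. By part 2 of Theorem 1, a ZFC proof of the weak property for the undisturbed system would yield a ZFC proof of consistency. By Gödel's second incompleteness theorem, no such proof exists.

## V. Conclusion

For polynomial systems on bounded domains of dimension at least $79$, the weak reach-avoid property can hold with a known $C^1$ margin and still have no certificate in a given sound scheme. A converse theorem with finite certificates must therefore assume more than robustness, for example a restriction on the dimension or on the dynamics.

We did not optimize the dimension, and the degrees grow with the machine. The bound on the second derivatives of the disturbance is used for the distortion estimate (C2). The least dimension in which incompleteness occurs, and whether it occurs at fixed degree, are not settled here.

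## Appendix

*Proof of Lemma 3.* Let $a_0$ be the least diagonal entry of $\mathbf A$, and write $E=(E_1,E_2)$. Start with $\gamma_0\equiv y_0$. Given $\gamma_k$, put
$$T_k(x)=\mathbf Ax+E_1(x,\gamma_k(x)).$$
Then $\|DT_k-\mathbf A\|\le\eta(B+2)\le1$. So $T_k$ is a global diffeomorphism with $\|DT_k^{-1}\|\le1/(a_0-1)$, and $\det DT_k/\det\mathbf A\in[0.9^5,1.1^5]\subset[\frac12,2]$.

The next graph is determined by
$$\gamma_{k+1}(T_k(x))=(\Psi+E_2)(x,\gamma_k(x)).$$
Differentiating once gives
$$\|D\gamma_{k+1}\|\le\frac{B+(a_0-2)(B+1)+1}{a_0-1}=B+1 .$$
Differentiating twice gives, with a constant $C$ independent of $k$,
$$\|D^2\gamma_{k+1}\|\le C+\frac{a_0-2+\eta(B+2)}{(a_0-1)^2}\|D^2\gamma_k\|\le C+\tfrac19\|D^2\gamma_k\| .$$
Thus the second derivatives of the $\gamma_k$, and hence those of the $T_k$, are uniformly bounded. ∎
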